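\documentclass[aps,pre,onecolumn,a4paper,notitlepage]{revtex4-2}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{DecisionClustering}{Decision Clustering}

\newcommand{\dist}[2]{\mathrm{dist}(#1,#2)}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\fail}{\mathsf{no}}
\newcommand{\init}{\mathsf{start}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Quantum density peak clustering without quantum search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density peak clustering organizes a dataset into trees by linking each element to the closest element of higher density.
Magano, Buffoni, and Omar used quantum minimum finding to decide whether two out of $n$ elements share a cluster, with error $\epsilon$, in $\bigO(n^{3/2}H\log(H/\epsilon))$ distance queries, where $H$ is the height of the tallest tree.
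In this work, we give a short proof of their theorem from linear algebra alone.
We observe that a tree can be climbed without testing any element twice, and we turn the whole climb into a quantum algorithm through one identity between inner products.
No search or minimum finding routine is involved.
The same argument yields the stronger bound $\bigO(n^{3/2}\sqrt{H}\log(1/\epsilon))$.
\end{abstract}

\maketitle

\section{Introduction}

Clustering is the task of sorting unlabeled data into groups of similar elements.
A widely used method is density peak clustering (DPC) \cite{RodriguezLaio}.
It gives each element a density and links it to its \emph{nearest-higher}, the closest element that is denser.
After the long links leaving the density peaks are cut, the remaining trees are the clusters.
On $n$ elements, the classical algorithm reads all $\Theta(n^2)$ distances.

Working in the black-box model of Ref.~\cite{Aimeur}, Magano, Buffoni, and Omar \cite{MBO} showed that a quantum computer can get by with fewer queries if only the following question is asked.
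\begin{DecisionClustering}
With oracle access to the distances within a dataset $D$, determine whether DPC places two specified elements in a common cluster.
\end{DecisionClustering}
\noindent
Their main result \cite[Claim 3]{MBO} is that, when the trees have height at most $H$, this can be done with error probability at most $\epsilon$ using
\begin{equation}
\bigO\big(n^{3/2}H\log(H/\epsilon)\big)
\label{eq:old}
\end{equation}
quantum queries.

Their proof calls quantum minimum finding once for every link, and nearly all of the work lies inside that routine.
Written out in full, it has three layers.
The first is the analysis of Grover's rotation \cite{Grover}.
The second is search with an unknown number of solutions, which averages over a random number of rotations drawn from a growing range \cite{BBHT}.
The third is the analysis of a random sequence of thresholds, followed by a cutoff on the running time \cite{DurrHoyer}.
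Later quantum algorithms for nearest-highers also rest on search.
For example, Ref.~\cite{qLUE} combines Grover's algorithm with bisection.
Sousa and Magano \cite{SousaMagano} combine minimum finding with estimated densities, and improve on \eqref{eq:old} for datasets whose clusters tolerate the estimation error.

In this work, we prove \eqref{eq:old} for every dataset without any of these layers.
The proof consists of a loop invariant for a classical procedure, an identity between inner products (Eq.~\eqref{eq:drop}), the triangle inequality, and a majority vote.
Because it treats a whole path at once, it also replaces $H\log(H/\epsilon)$ by $\sqrt{H}\log(1/\epsilon)$.

The quantum part of the argument draws on known ideas.
Lin and Lin \cite{LinLin} showed that a classical algorithm with $T$ queries, all but $G$ of whose answers can be guessed, has a quantum counterpart with $\bigO(\sqrt{TG})$ queries.
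Beigi and Taghavi \cite{BeigiTaghavi} extended this to non-binary answers, by weighting right and wrong guesses differently and appealing to the tightness of the adversary bound \cite{LMRSS}; see also Refs.~\cite{Cornelissen,LeeSantha}.
Our weights follow theirs, and Claim~\ref{claim:quantum} below could be deduced from Claim~\ref{claim:scan} and their theorem.
Moving the inner products along a straight line with the help of a small ``catalyst'' vector is the method of Yolcu \cite[Proposition 2]{Yolcu} and of Belovs and Yolcu \cite{BelovsYolcu}.
What we add is the classical procedure, together with a choice of states that makes the quantum step checkable in a few lines.
None of the cited results is assumed.

Section~\ref{sec:prelim} fixes the model and recalls one fact from linear algebra.
Section~\ref{sec:dpc} defines DPC and gives the classical procedure.
Section~\ref{sec:quantum} makes it quantum and completes the proof.
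Section~\ref{sec:height} revisits the condition on $H$ for a speedup, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Data model}

A dataset $D=\{x_0,\dots,x_{n-1}\}$ is specified by its symmetric matrix of non-negative distances, each stored in $q$ bits.
There are thus finitely many datasets for given $n$ and $q$.
The distances need not form a metric.
They are accessed through the usual oracle
\begin{equation}
Q\ket{i,j,b}=\ket{i,j,b\oplus\dist{x_i}{x_j}}.
\end{equation}
As in Ref.~\cite{MBO}, the cost of an algorithm is the number of calls to $Q$, and all other operations are free.

The \emph{row} of an element $x$ is the list $(\dist{x}{x_j})_{0\le j<n}$.
With $n$ queries we can load the row of $x$ into an ancilla, also when $x$ is in superposition.
Repeating the same queries erases it.

\subsection{Vectors with equal inner products}

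Suppose that two finite families of vectors $(\alpha_i)$ and $(\beta_i)$ lie in the same finite-dimensional Hilbert space and have the same pairwise inner products.
Then $\norm{\sum_i c_i\alpha_i}=\norm{\sum_i c_i\beta_i}$ for all coefficients $c_i$.
Hence $\sum_i c_i\alpha_i\mapsto\sum_i c_i\beta_i$ is a well-defined isometry between the two spans.
Extending it by any isometry between their orthogonal complements gives a standard fact.

\begin{theorem}
\label{thm:gram}
If $\braket{\alpha_i}{\alpha_j}=\braket{\beta_i}{\beta_j}$ for all $i,j$, then there is a single unitary $U$ with $U\ket{\alpha_i}=\ket{\beta_i}$ for all $i$.
\end{theorem}

\section{Density peak clustering}
\label{sec:dpc}

Fix a kernel $\chi$ and thresholds $\rho_c$ and $\delta_c$.
The density of $x$ is
\begin{equation}
\rho(x)=\sum_{y\in D}\chi(\dist{x}{y}),
\end{equation}
so it is determined by the row of $x$.
The nearest-higher $h(x)$ is the element closest to $x$ among those of strictly greater density.
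Throughout, ties in distance go to the smaller index.
Put $\delta(x)=\dist{x}{h(x)}$, or $\delta(x)=\infty$ if no element is denser than $x$.
An element with $\delta(x)>\delta_c$ is a \emph{root} if $\rho(x)>\rho_c$, and an \emph{outlier} if $\rho(x)<\rho_c$.

If $x$ is not a root and $h(x)$ exists, we call $h(x)$ the \emph{parent} of $x$.
Parents are denser than their children, so this defines a forest.
Let $H$ be the largest number of edges on a path from an element to the top of its tree, with the convention that $H=1$ if there are no edges.
The answer to decision clustering is ``yes'' exactly when neither element is an outlier and the two have the same top.
An element $x$ is an outlier exactly when $\rho(x)<\rho_c$ and it has no parent within distance $\delta_c$.
It therefore suffices to find, for each of the two elements, its row and its path to the top.

Set $R(x)=\delta_c$ if $\rho(x)>\rho_c$, and $R(x)=\infty$ otherwise.
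The parent of $x$ is then the closest denser element within distance $R(x)$, if there is one.
(To cut the links leaving outliers as well, set $R(x)=\delta_c$ also when $\rho(x)<\rho_c$. Nothing below changes.)

Algorithm~\ref{algo:scan}, which we call the \emph{scan}, climbs from $x$ for up to $G$ steps.
It tests candidates in order of distance and never returns to one that it has tested, even after $x$ has changed.

\begin{algorithm}[t]
\SetArgSty{}
\caption{Scan}
\label{algo:scan}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{an element $x$, its row, and an integer $1\le G\le n$}
\Output{the \emph{transcript}, that is, the sequence of recorded answers}
\While{fewer than $G$ moves have been made and an untested element lies within distance $R(x)$ of $x$}{
  let $y$ be the untested element closest to $x$, and test it by reading its row\;
  \eIf{$\rho(y)\le\rho(x)$}{
    record the answer $\fail$\;
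  }{
    record the row of $y$ as the answer, and move to it: $x\leftarrow y$\;
  }
}
\end{algorithm}

The invariant is that \emph{no previously tested element is denser than the current $x$}.
Indeed, every test ends with $\rho(y)\le\rho(x)$, and $\rho(x)$ never decreases.
All elements denser than $x$ are therefore still untested, so the first one that the scan meets is the parent of $x$.
Likewise, if the candidates run out, then $x$ has no parent.
We have proved the following.

\begin{claim}
\label{claim:scan}
The scan follows the path from its input element until it has made $G$ moves or reached the top.
Its transcript has at most $n$ answers, and at most $G$ of them differ from $\fail$.
\end{claim}

Note that the input and the answers recorded so far determine the path so far, the row of the current element, whether the scan stops, and which element it tests next.

\section{Quantum algorithm}
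\label{sec:quantum}

We now compute the transcript at the cost of only $\bigO(\sqrt{nG})$ tests.
Fix $G$ and the starting element, and read its row with $n$ queries.
From here on, $D$ and $D'$ range over the datasets consistent with that row, and $\tau_D$ is the transcript of the scan on $D$.
We write $[P]$ for $1$ if the statement $P$ holds and $0$ otherwise.
The plan is to find vectors whose inner product drops by exactly $[\tau_D\ne\tau_{D'}]$ under one test, and to repeat that test until different transcripts can be told apart.

We first choose how to write down an answer.
Take a register with an orthonormal basis consisting of a blank $\ket{*}$ and a vector $\ket{a}$ for each possible answer $a$.
Let $\theta\in(0,\pi/2]$ satisfy $\sin^2\theta=\sqrt{G/n}$.
Give each answer a weight and a unit vector:
\begin{equation}
\begin{aligned}
w_{\fail}&=\sin\theta, &\qquad \ket{\phi_{\fail}}&=\ket{\fail},\\
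w_a&=1/\sin\theta, &\qquad \ket{\phi_a}&=\cos\theta\ket{*}+\sin\theta\ket{a}\qquad(a\ne\fail).
\end{aligned}
\end{equation}
For any two answers $a$ and $b$,
\begin{equation}
w_aw_b\big(1-\braket{\phi_a}{\phi_b}\big)=[a\ne b].
\label{eq:local}
\end{equation}
Indeed, the left side is $0$ if $a=b$.
It is $1\cdot(1-0)=1$ if exactly one of them is $\fail$, and it is $(1-\cos^2\theta)/\sin^2\theta=1$ in the remaining case.

The work space has an orthonormal basis with three kinds of vectors: one vector $\ket{\init}$; a vector $\ket{\tau}$ for each possible transcript; and the vectors $\ket{u}\ket{c}$, where $u$ is a proper prefix of a possible transcript and $c$ is an answer or the blank.
Each such $u$ specifies an element to be tested and a density to compare it with.
Let $a_D(u)$ be the answer to this test on $D$.
For every answer $a$, fix a unitary $V_a$ with $V_a\ket{*}=\ket{\phi_a}$.
Let $O_D$ be the unitary that fixes $\ket{\init}$ and every $\ket{\tau}$, and acts on the remaining vectors by
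\begin{equation}
O_D\ket{u}\ket{c}=\ket{u}\,V_{a_D(u)}\ket{c}.
\end{equation}
It costs $2n$ queries: load the row of the element that $u$ tests, apply the $V_a$ determined by $u$ and that row, and erase the row.

Writing $\tau_D=(a_1,\dots,a_m)$, define the unnormalized vector
\begin{equation}
\ket{v_D}=\sum_{t=1}^{m}w_{a_t}\ket{a_1,\dots,a_{t-1}}\ket{*},
\qquad\text{so that}\qquad
O_D\ket{v_D}=\sum_{t=1}^{m}w_{a_t}\ket{a_1,\dots,a_{t-1}}\ket{\phi_{a_t}}.
\end{equation}
This vector appears only in the analysis and is never prepared.
By Claim~\ref{claim:scan},
\begin{equation}
\norm{v_D}^2\le n\sin^2\theta+\frac{G}{\sin^2\theta}=2\sqrt{nG}.
\label{eq:norm}
\end{equation}
The central identity is
\begin{equation}
\braket{v_D}{v_{D'}}-\bra{v_D}O_D^\dagger O_{D'}\ket{v_{D'}}=[\tau_D\ne\tau_{D'}].
\label{eq:drop}
\end{equation}
To prove it, expand the left side as a sum over the proper prefixes $u$ shared by the two transcripts.
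If $u$ is followed by $a$ in $\tau_D$ and by $b$ in $\tau_{D'}$, then its term is the left side of \eqref{eq:local}, which equals $[a\ne b]$.
If the transcripts are equal, all terms vanish.
If they are different, neither is a prefix of the other, because the answers determine when the scan stops.
So they part ways after exactly one shared prefix, and the sum is $1$.

Now let $K=\lceil128\sqrt{nG}\,\rceil$, and for $0\le k\le K$ put
\begin{equation}
\ket{\psi_D^k}=\sqrt{K-k}\,\ket{\init}+\sqrt{k}\,\ket{\tau_D}+\ket{v_D}.
\end{equation}
The three terms lie in mutually orthogonal subspaces, so
\begin{equation}
\braket{\psi_D^k}{\psi_{D'}^k}=K-k\,[\tau_D\ne\tau_{D'}]+\braket{v_D}{v_{D'}}.
\end{equation}
By \eqref{eq:drop}, applying $O_D$ and $O_{D'}$ to the two vectors lowers this inner product by $[\tau_D\ne\tau_{D'}]$.
Increasing $k$ by one has the same effect.
Theorem~\ref{thm:gram} thus provides, for each $k<K$, a unitary $U_k$ independent of $D$ such that
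\begin{equation}
U_kO_D\ket{\psi_D^k}=\ket{\psi_D^{k+1}}\qquad\text{for every }D.
\label{eq:step}
\end{equation}

The algorithm applies $A_D=U_{K-1}O_D\cdots U_0O_D$ to $\ket{\init}$ and measures, using $2nK$ queries.
By \eqref{eq:step},
\begin{equation}
A_D\big(\sqrt{K}\ket{\init}+\ket{v_D}\big)=\sqrt{K}\ket{\tau_D}+\ket{v_D}.
\end{equation}
The probability of an outcome other than $\tau_D$ is the squared norm of the part of $A_D\ket{\init}$ orthogonal to $\ket{\tau_D}$.
By the triangle inequality and \eqref{eq:norm}, it is at most
\begin{equation}
\big\|A_D\ket{\init}-\ket{\tau_D}\big\|^2
=\frac{\big\|\ket{v_D}-A_D\ket{v_D}\big\|^2}{K}
\le\frac{4\norm{v_D}^2}{K}
\le\frac1{16}.
\end{equation}
Run the algorithm $r$ times and keep the most frequent outcome (or an arbitrary transcript, if that outcome is not one).
The result is correct unless at least half of the runs fail, which has probability at most $2^r16^{-r/2}=2^{-r}$.
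Taking $r=\lceil\log_2(1/\eta)\rceil$ establishes the next claim.

\begin{claim}
\label{claim:quantum}
For every starting element, every $1\le G\le n$, and every $0<\eta\le1/2$, the transcript of the scan can be found with error probability at most $\eta$ using $\bigO(n^{3/2}\sqrt{G}\log(1/\eta))$ quantum queries.
\end{claim}

Apply Claim~\ref{claim:quantum} to each of the two given elements, with $G=H$ and $\eta=\epsilon/2$.
By Claim~\ref{claim:scan}, the two transcripts reveal both paths to the top, and these settle the decision problem.
This proves the main result.

\begin{claim}
\label{claim:main}
Let $0<\epsilon\le1/2$ and $1\le H\le n$.
On datasets of $n$ elements whose trees have height at most $H$, density peak decision clustering can be solved with error probability at most $\epsilon$ using
\begin{equation}
\bigO\big(n^{3/2}\sqrt{H}\log(1/\epsilon)\big)
\end{equation}
quantum queries.
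\end{claim}

For $\epsilon>1/2$ a coin toss suffices.
Since $\sqrt{H}\log(1/\epsilon)\le H\log(H/\epsilon)$, the bound \eqref{eq:old} follows in full.

\section{Height of trees}
\label{sec:height}

We used $H$ to choose $G$, much as Ref.~\cite{MBO} uses it to choose the accuracy of each call to minimum finding.
If no bound on the height is available, one can find it by doubling.
For each of the two elements and $\ell=0,1,\dots$, apply Claim~\ref{claim:quantum} with $G=\min(2^\ell,n)$ and $\eta=\epsilon/2^{\ell+2}$.
Stop at the first transcript with fewer than $G$ moves.
The error probabilities of all these calls add up to at most $\epsilon$.
If no call errs, then each final transcript reaches the top, and it is obtained with $2^\ell\le2H$.
Summing the geometric series of costs gives the following.

\begin{claim}
\label{claim:unknown}
Let $0<\epsilon\le1/2$.
There is an algorithm that is not given $H$ and, with probability at least $1-\epsilon$, halts with the correct answer within $\bigO(n^{3/2}\sqrt{H}\log(H/\epsilon))$ quantum queries.
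In particular, if $H=\bigO(n^{1/\deff})$ and $\epsilon$ is constant, this number is
\begin{equation}
\tilde{\bigO}\big(n^{3/2+1/(2\deff)}\big).
\end{equation}
\end{claim}

The scaling $H=\bigO(n^{1/\deff})$, with $\deff$ an effective dimension of the data, was proposed in Ref.~\cite{MBO} on heuristic and numerical grounds, and for us it is only a hypothesis.
The exponent obtained there is $3/2+1/\deff$, which is below $2$ when $\deff>2$.
The exponent in Claim~\ref{claim:unknown} is below $2$ as soon as $\deff>1$.
For instance, the fitted value $\deff=1.94$ reported there for planar Gaussian clusters gives the exponent $1.76$ in place of $2.02$.

\section{Conclusions}
\label{sec:conclusions}

We have derived the quantum query bound for density peak decision clustering directly from the definition of the oracle.
The property of DPC that matters is that a rejected candidate can never become a parent later on the same path.
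A whole climb then takes at most $n$ tests, of which at most $H$ succeed, and Eq.~\eqref{eq:drop} lets a quantum computer reproduce it with $\bigO(\sqrt{nH})$ tests.
At constant error, the bound of Claim~\ref{claim:main} is $o(n^2)$ whenever $H=o(n)$.

Like the theorem that it reproves, our result concerns query complexity.
Minimum finding has the additional merit of coming with explicit circuits, whereas our unitaries $U_k$ are supplied by Theorem~\ref{thm:gram}, and we make no claim about their gate complexity.

\end{document}
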